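# Sparse Gaussian Mixtures of Varying Coefficient Regressions with Arbitrary Mixing Proportions: Oracle Rates and Matching Statistical Query Bounds

Claude

*Autonomous unpublished manuscript*

SUMMARY: Finite mixtures of varying coefficient regressions (FM-VCR) assume that, given an index variable, the covariates say nothing about subpopulation membership. We instead let the mixing proportions be arbitrary unknown measurable functions of the index and all $d$ covariates. The covariates are standard Gaussian and independent of the index, and the errors are Gaussian with a common unknown variance function. There is a fixed, known number $C\ge2$ of separated components of non-negligible size, whose coefficient functions are bounded, at least Lipschitz, and involve $s$ covariates. For sample sizes with $\sqrt n\ge\log d$ and $n\gtrsim s\log(ed/s)$, these functions can be estimated at the minimax rate of the problem with observed labels. Our main result determines the cost of doing so efficiently. Let $k=\max(2,C-1)$. A polynomial-time algorithm that needs no starting value attains the same rate once $n$ exceeds $\min(s^k,d^{k/2})$ by logarithmic factors. When $n$ falls short of this threshold by logarithmic factors, statistical query algorithms need superpolynomially many queries. If the subpopulations overlap on one known interval of the index, both statements hold with $k=2$ for every $C$.

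KEYWORDS: computational-statistical gap, finite mixture of regressions, mixture of experts, statistical queries, variable selection

## 1. Introduction

A finite mixture of regressions describes a population made of hidden subpopulations, each with its own relation between a response $Y$ and covariates $X=(X_1,\dots,X_d)$. In an FM-VCR, the regression coefficients and the mixing proportions also change with an index $U$, such as age. Khalili et al. (2023) developed penalized estimation for this model and used it to study age-dependent genetic effects on osteocalcin.

Their theory concerns a local maximizer of a penalized likelihood, with $d$ fixed and with mixing proportions that depend on $U$ alone. They close with two problems: high-dimensional covariates, and proportions that depend on the covariates. The second affects the interpretation of any such analysis. By Bayes' rule, the proportions depend on $X$ whenever the subpopulations differ in their covariate distributions. An analyst must then separate covariates that act on the response from covariates that only predict membership.

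In this paper we treat both problems together, for Gaussian covariates and a common error variance, with no model for the proportions. They need not be smooth, sparse or low-dimensional, so in general they cannot be estimated. The coefficient functions can nevertheless be estimated at the rate available when the labels are observed. Under the conditions of Section 2, the required sample sizes are as follows, up to logarithmic factors. Necessity in the last column is proved for statistical query algorithms.

| Mixing proportions | Unlimited computation | Polynomial time |
|---|---|---|
| Arbitrary, $C=2$ or $3$ | $s$ | $\min(s^2,d)$ |
| Arbitrary, $C\ge4$ | $s$ | $\min(s^{C-1},d^{(C-1)/2})$ |
| Overlapping on one known interval of $U$, any $C$ | $s$ | $\min(s^2,d)$ |

Covariate-dependent proportions go back to the mixture of experts of Jacobs et al. (1991), and Hennig (2000) studied identifiability when the labels are fixed unknowns. Young and Hunter (2010) and Huang and Yao (2012) estimate smooth proportions by kernel methods. Khalili (2010), Nguyen et al. (2020) and Ghosh et al. (2026) analyze parametric proportions, and Zhao et al. (2026) let their parameters vary with an index. The efficient algorithm of Makkuva et al. (2019) requires softmax proportions whose coefficients are orthogonal to the regression coefficients.

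For labels independent of Gaussian covariates, Cao et al. (2027) give a polynomial-time algorithm for learning the joint distribution. The sparse version of that problem has a computational barrier at $n\approx s^2$ (Fan et al., 2018; Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). The case $k=2$ of our lower bound is therefore essentially known.

Our methods are closest to work on multi-index models. The use of extreme responses is due to Chen et al. (2021). Growing a subspace by conditional moments appears in Diakonikolas et al. (2025) and Damian et al. (2025), and our spectral statistic is adapted from the latter. Damian et al. (2024, 2025) relate thresholds of the form $d^{k/2}$ to the first informative Hermite moment. These sharp results assume that $Y$ depends on finitely many projections of $X$, which fails here. Our lower bound follows the moment-matching method of Diakonikolas et al. (2017).

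To our knowledge, the exponent $C-1$, its reduction to 2 by overlap on a single interval, and the high-dimensional oracle rate under arbitrary proportions are new.

## 2. Sparse FM-VCR models with arbitrary proportions

Let $Z\in\{1,\dots,C\}$, $C\ge2$, be the hidden label, and let $\tilde X=(1,X^\top)^\top$. We observe $n$ independent copies of $(U,X,Y)$, where

$$\Pr(Z=j\mid X,U)=\pi_j(X,U),\qquad Y=\tilde X^\top\beta_Z(U)+\phi(U)^{1/2}\varepsilon, \tag{1}$$

and $\varepsilon\sim N(0,1)$ is independent of $(U,X,Z)$. The $\pi_j$ are unknown, measurable and nonnegative, with sum one. We split $\beta_j$ into an intercept $\beta_{j0}$ and slopes $b_j\in\mathbb R^d$. The parameter of interest is $\psi=(\phi,\beta_1,\dots,\beta_C)$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Fix $\alpha\ge1$ and $L\ge1$.

**(C1)** $X\sim N(0,I_d)$ is independent of $U$, whose density $p_U$ on $[0,1]$ lies between $1/L$ and $L$.

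**(C2)** With $q=\lceil\alpha\rceil-1$, the derivatives of $\psi$ of orders $0,\dots,q$ have norm at most $L$, and $\|\psi^{(q)}(u)-\psi^{(q)}(u')\|\le L|u-u'|^{\alpha-q}$. Also $\phi\ge1/L$. All the $b_j(u)$ are supported on one unknown set of at most $s$ covariates, where $1\le s\le d$.

**(C3)** For all $u$ and $i\ne j$, $\|\beta_i(u)-\beta_j(u)\|\ge1/L$ and $E\pi_j(X,u)\ge1/L$.

Let $\mathcal P$ be the class of these models. By (C2), $\psi$ is $L$-Lipschitz. Condition (C3) restricts only the overall size of each subpopulation. It allows labels determined by a measurable partition of the covariate space into regions of any shape.

We also consider the subclass $\mathcal P_O$ defined by an overlap condition.

**(O)** On a known interval $I_0$ of length $1/L$, $E|\log\pi_j(X,u)|\le L$ for all $j$ and all $u\in I_0$.

For suitable $L$, this covers softmax proportions with coefficients of bounded norm. It also covers proportions $\pi_j(u)$ bounded away from zero, as in Khalili et al. (2023). It imposes nothing outside $I_0$.

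The loss is

$$\mathcal L(\hat\psi,\psi)=\min\int_0^1\|\hat\psi(u)-\psi(u)\|^2\,du,$$

with the minimum taken over relabelings of the components. One relabeling must serve for all $u$, so label switching along the index is penalized. The target rate is

$$\epsilon_n^2=\Big(\frac sn\Big)^{2\alpha/(2\alpha+1)}+\frac{s\log(ed/s)}{n}. \tag{2}$$

Estimators may use $C,\alpha,L$ and $s$. The letters $K$ and $c$ denote large and small positive constants, which may change from line to line. In the theorems they depend only on $C,\alpha,L$.

## 3. Simultaneous estimation and variable selection

The likelihood of (1) involves the proportions. We replace it by estimating functions that have mean zero within every component. The underlying principle is classical for models that are linear in a nuisance parameter (Bickel et al., 1993).

**Estimating functions.** Let $f(y;\theta,\phi)$ be the $N(\theta,\phi)$ density. For a small constant $a>0$, let $\Theta_a$ be the compact set of $(\bar\theta_1,\dots,\bar\theta_C,\bar\phi)$ satisfying

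$$|\bar\theta_j|\le1/a,\qquad|\bar\theta_i-\bar\theta_j|\ge a\ \ (i\ne j),\qquad 1/(2L)\le\bar\phi\le2L .$$

Consider the $3C$ functions $f,\partial_\theta f,\partial_\phi f$ at the points $(\bar\theta_i,\bar\phi)$. Up to a common factor, they are polynomials in $y$ of degrees $0,1,2$ times distinct exponentials, so they are linearly independent. Their Gram matrix in $L^2(dy)$ thus has a uniformly bounded inverse on $\Theta_a$. Hence their span contains uniformly bounded functions $\omega_0,\dots,\omega_C$ for which $G_j(\theta,\phi)=\int\omega_j(y)f(y;\theta,\phi)\,dy$ satisfies

$$G_j=0,\quad\partial_\theta G_j=1\{j=i\},\quad\partial_\phi G_j=1\{j=0\}\quad\text{at }(\bar\theta_i,\bar\phi),\ i=1,\dots,C. \tag{3}$$

Off $\Theta_a$, put $\omega_j=0$. Given a current value $\bar\psi$, take $\bar\theta_j=\tilde X^\top\bar\beta_j(U)$ and $\bar\phi=\bar\phi(U)$, and define

$$\Gamma=\big(\omega_0(Y),\ \omega_1(Y)\tilde X,\ \dots,\ \omega_C(Y)\tilde X\big).$$

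**Penalized update.** For an interval $I$, let $\|\cdot\|_I$ be the norm of $L^2(I,du/|I|)$. Let $\Pi$ project each coordinate onto the piecewise polynomials with $M$ equal pieces and a given degree at most $\lceil\alpha\rceil-1$. Let $(B_b)$ be an orthonormal basis of that space, extended by zero outside $I$. From a fresh batch of $n'$ observations, compute

$$\psi^+=\mathcal S_\lambda\Big\{\Pi\bar\psi+\frac1{n'L|I|}\sum_{i=1}^{n'}\Gamma_i\sum_bB_b(U_i)B_b\Big\}. \tag{4}$$

Here $\mathcal S_\lambda$ is group soft thresholding, which maps each coordinate function $g$ to $(1-\lambda/\|g\|_I)_+\,g$.

In a run of updates we *clip* after each one. That is, we project $\psi^+(u)$ onto the ball of constant radius $r_0$ around the starting value of the run at $u$.

**The estimator.** Divide $[0,1]$ into windows of small constant length $h$. Choose a starting window $I_*$, inside $I_0$ if (O) is used, and let $u_*$ be its midpoint. Each of the following steps has its own quarter of the sample. The constants $a,r_0,\rho,\tau,h$ and the penalty $\lambda$ are fixed in the Appendix.

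*Step 1: candidates.* Form a finite list $\mathcal F$ of vectors in $\mathbb R^{d+1}$ of norm at most $L$. The *exhaustive* version uses a $\rho$-net of those with at most $s$ nonzero slopes. The *efficient* version uses a $\rho$-net of those with slopes in the subspace $S$ constructed in Section 5.

*Step 2: starting value.* For $\gamma\in\mathcal F^C$ and each multiple $v$ of $\rho^2$ in $[0,L]$, put

$$R(v,\gamma)=\big(e^{-v\partial_y^2/2}p_\gamma\big)(Y),\qquad p_\gamma(y)=\prod_{j=1}^C(y-\tilde X^\top\gamma_j)^2 .$$

The exponential acts on polynomials as a finite sum. Estimate $E\{R(v,\gamma)\mid U\in I_*\}$ by a median of means. Among the pairs whose estimate is at most $2\tau$, choose one with the smallest $v$. Removing the labels by a product is the device of Vidal et al. (2003), and the rule for $v$ follows Lindsay (1989).

*Step 3: continuation.* On $I_*$, run a constant number of updates from this value, with $\Pi$ projecting onto constants. Use the result to start the adjacent windows, and continue in both directions. The results form a step function $\tilde\psi$.

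*Step 4: smoothing.* On $[0,1]$, run $T=\lceil K\log n\rceil$ updates from $\tilde\psi$, with degree $\lceil\alpha\rceil-1$ and $M=\lceil(n/s)^{1/(2\alpha+1)}\rceil$. Update $i$ uses $\lfloor n/\{8(T-i+1)^2\}\rfloor$ observations. The result is $\hat\psi$.

## 4. Large-sample theory

The following results allow $s$ and $d$ to grow with $n$. Proofs are in Appendix B.

THEOREM 1: *(Oracle rate) Suppose that $n\ge Ks\log(ed/s)$ and $\log d\le\sqrt n$.*

*(i) For every model in $\mathcal P$, the exhaustive estimator satisfies $\mathcal L(\hat\psi,\psi)\le K\epsilon_n^2$ with probability at least $0.9$.*

*(ii) Let $L\ge L_0(C)$. Every estimator has loss at least $c\epsilon_n^2$ with probability at least $1/2$ under some model in $\mathcal P_O$. This holds even if the labels are observed and $\pi_j\equiv1/C$.*

Thus leaving the proportions unmodeled does not change the statistical rate. It can change the sample size needed for efficient computation. Define

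$$k=\max(2,C-1)\ \text{ for the class }\mathcal P,\qquad k=2\ \text{ for the class }\mathcal P_O .$$

THEOREM 2: *(Polynomial time) Consider either class, with its value of $k$. Suppose that $\log d\le\sqrt n$ and*

$$n\ge K\min\big\{s^k\log(ed),\ d^{k/2}\log^K(ed)\big\}. \tag{5}$$

*The efficient estimator runs in time polynomial in $n$ and $d^k$. For every model in the class, it satisfies $\mathcal L(\hat\psi,\psi)\le K\epsilon_n^2$ with probability at least $0.9$.*

Running time refers to real arithmetic, with eigendecompositions and one-dimensional integrals counted as polynomial-time operations.

Variable selection follows from either theorem. Let $\delta^2=2K\epsilon_n^2$, and select covariate $l$ in component $j$ when $\int\hat\beta_{jl}^2>\delta^2$. On the event in the theorem, every identically zero coefficient is excluded, including those of covariates that only determine membership. Every coefficient with $\int\beta_{jl}^2\ge4\delta^2$ is retained.

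For the converse we use the statistical query model of Feldman et al. (2017). An algorithm *with sample size $n$* adaptively chooses functions $q(U,X,Y)$ with values in $[0,1]$. For each, it receives an arbitrary number within $\max[1/n,\{\mu(1-\mu)/n\}^{1/2}]$ of $\mu=Eq$. Its other computation is unrestricted.

THEOREM 3: *(Statistical query lower bound) Consider either class, with its value of $k$. Let $L\ge L_0(C)$, $d\ge K$, and*

$$1\le n\le\frac{\min(s^k,d^{k/2})}{K\log^{2k}d}.$$

*Suppose that a statistical query algorithm with sample size $n$ achieves $\mathcal L(\hat\psi,\psi)<1/4$ with probability at least $1/2$ for every model in the class. Then it makes at least $d^{(\log d)/2}$ queries.*

The hard models have constant coefficients, and their proportions are infinitely differentiable functions of one projection of $X$. Smoothness of the proportions therefore does not remove the barrier. Overlap on $I_0$ does reduce it, because Step 3 carries a solution from one window to all the others using only $O\{s\log(ed/s)\}$ observations.

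## 5. Computational strategies

It remains to find a subspace of bounded dimension that nearly contains $b_1(u_*),\dots,b_C(u_*)$. Moments of $(X,Y)$ also reveal directions that affect only the proportions. We accept such directions, bound their number, and measure progress only on the true slopes.

For a subspace $S\subset\mathbb R^d$, let $P$ be the projection onto $S^\perp$, and put

$$A_j=b_j^\top(I_d-P)X,\qquad W_j=b_j^\top PX .$$

The Wick product ${:}W_{j_1}\cdots W_{j_r}{:}$ is the ordinary product minus its $L^2$ projection onto the polynomials in $X$ of degree less than $r$. The next lemma is the source of the exponent $k$.

LEMMA 1: *Consider (1) without an index variable, with $X\sim N(0,I_d)$, $\|\psi\|\le L$ and $\Pr(Z=j)\ge1/L$ for all $j$. Let $k=\max(2,C-1)$, or let $k=2$ if $E|\log\pi_j(X)|\le L$ for all $j$. For every $\rho>0$ there are $D$ and $\eta>0$, depending only on $\rho,C,L$, with the following property. If $\max_j\|Pb_j\|\ge\rho$, then*

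$$\big|E\big(g\ {:}W_{j_1}\cdots W_{j_r}{:}\big)\big|\ge\eta$$

*for some $1\le r\le k$, some indices $j_1,\dots,j_r$, and some monomial $g$ of degree at most $D$ in $Y,A_1,\dots,A_C$.*

The search uses observations with $U\in I_*$ and runs for a constant number of rounds. A round starts with a subspace $S$ of dimension at most $m$, supported on a coordinate set $N_0$. Initially $S=\{0\}$ and $N_0=\emptyset$.

Let $H_r$ be the tensor of Wick products of $r$ coordinates of $PX$. Let $\mathcal G$ be the set of monomials of degree at most $D$ in $Y$ and the coordinates of $X$ in an orthonormal basis of $S$. Define

$$T_{g,r}=E(gH_r\mid U\in I_*),\qquad g\in\mathcal G,\quad1\le r\le k .$$

With a small constant $\kappa=\kappa(m)$, the round has two steps, each using fresh data.

**Screening step.** Put $s'=(m+1)s$ and $\Lambda=\kappa(s')^{-k/2}$. Estimate every entry of every $T_{g,r}$ to within $\Lambda$. Set estimates of absolute value at most $2\Lambda$ to zero, obtaining $\hat T_{g,r}$. Let $N$ consist of $N_0$ and all $l$ for which some slice satisfies $\|\hat T_{g,r}(e_l,\cdot)\|_F>\kappa/\sqrt{s'}$. If the second term in (5) is the smaller, skip this step and take $N=\{1,\dots,d\}$.

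**Spectral step.** Restrict $T_{g,r}$ to $N^r$ and flatten it to a matrix $\mathbf T_{g,r}$ with $|N|$ rows. Form two independent sample averages $\mathbf T'$ and $\mathbf T''$ for it, and let $\hat{\mathbf M}_{g,r}$ be the symmetric part of $\mathbf T'\mathbf T''^\top$. Add to $S$ all eigenvectors of these matrices with eigenvalue above $2\kappa^2$. Replace $N_0$ by $N$.

LEMMA 2: *For every $\rho>0$ there are $h_0$ and $K$, depending only on $\rho,C,L$, such that the following holds for either class. If $h\le h_0$ and the number of observations from $I_*$ satisfies (5), then with probability at least $0.99$ the search returns $S$ with $\dim S\le K$ and $\max_j\operatorname{dist}\{b_j(u_*),S\}\le\rho$.*

## 6. Discussion

Under (C1)–(C3), the effects within hidden subpopulations can be recovered without learning how individuals are assigned to them. With two or three subpopulations, the computational threshold is that of constant proportions. Each further subpopulation multiplies it by $\min(s,\sqrt d)$ in the worst case, and overlap on one known interval removes this increase.

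The results have several limits. The Gaussian design does not cover genotype covariates, and the components share one variance function. In these respects, and in its Gaussian errors, our model is narrower than that of Khalili et al. (2023). The lower bound concerns statistical query algorithms rather than all polynomial-time algorithms. Finally, Lemma 1 is proved by compactness, so the constants are not explicit and may be very large. The subspace search establishes a threshold and is not proposed as a practical routine.

## References

Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. *Conference on Learning Theory*.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *Conference on Learning Theory*.

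Cao, Y., Qi, H., and Wang, H. (2027). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

Chen, S., Klivans, A. R., and Meka, R. (2021). Learning deep ReLU networks is fixed-parameter tractable. *Foundations of Computer Science*.

Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv preprint.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Conference on Learning Theory*.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv preprint.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Foundations of Computer Science*.

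Fan, J., Liu, H., Wang, Z., and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* **64**.

Ghosh, S., Nguyen, H., and Rinaldo, A. (2026). Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.

Hennig, C. (2000). Identifiability of models for clusterwise linear regression. *Journal of Classification* **17**.

Huang, M. and Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. *Journal of the American Statistical Association* **107**.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J., and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Computation* **3**.

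Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Khalili, A. (2010). New estimation and feature selection methods in mixture-of-experts models. *Canadian Journal of Statistics* **38**.

Khalili, A., Shokoohi, F., Asgharian, M., and Lin, S. (2023). Sparse estimation in semiparametric finite mixture of varying coefficient regression models. *Biometrics* **79**.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *The Annals of Statistics* **17**.

Makkuva, A., Viswanath, P., Kannan, S., and Oh, S. (2019). Breaking the gridlock in mixture-of-experts: consistent and efficient algorithms. *International Conference on Machine Learning*.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Nguyen, T., Nguyen, H. D., Chamroukhi, F., and McLachlan, G. J. (2020). Non-asymptotic oracle inequalities for the Lasso in high-dimensional mixture of experts. arXiv:2009.10622.

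Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*.

Vidal, R., Soatto, S., Ma, Y., and Sastry, S. (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. *IEEE Conference on Decision and Control*.

Young, D. S. and Hunter, D. R. (2010). Mixtures of regressions with predictor-dependent mixing proportions. *Computational Statistics & Data Analysis* **54**.

Zhao, Q., Greenwood, C. M. T., and Zhang, Q. (2026). Varying-coefficient mixture of experts model for dynamic heterogeneous populations: application to mouse cortical development. arXiv:2601.01699.

## Appendix A. Auxiliary facts

Write $\|\xi\|_q$ for the $L^q$ norm of a random variable.

**(F1)** If $\xi$ is a nonzero affine function of a standard Gaussian vector, then $\Pr(|\xi|\le x\|\xi\|_2)\le K_0x$, where $K_0$ is absolute. Indeed, the density of $\xi/\|\xi\|_2$ on $[-1/4,1/4]$ is uniformly bounded.

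**(F2)** Medians of means estimate the means of $J$ variables of bounded variance to within $\delta\le1$, simultaneously with probability $1-\gamma$, from $K\delta^{-2}\log(2J/\gamma)$ observations.

**(F3)** For a tensor $\mathbf a$ and $q\ge2$, Gaussian hypercontractivity gives $\|\langle H_r,\mathbf a\rangle\|_q\le q^{r/2}\sqrt{r!}\,\|\mathbf a\|_F$ (Janson, 1997).

**(F4)** For independent centered $d_1\times d_2$ random matrices $Q_i$ and $\ell=\log(d_1+d_2)$, Tropp (2016) shows that

$$E\Big\|\sum Q_i\Big\|^2\le K\ell\max\Big\{\Big\|\sum EQ_iQ_i^\top\Big\|,\Big\|\sum EQ_i^\top Q_i\Big\|\Big\}+K\ell^2E\max_i\|Q_i\|^2 .$$

**(F5)** Conditionally on $U\in I_*$, put $Y^\circ=\tilde X^\top\beta_Z(u_*)+\phi(u_*)^{1/2}\varepsilon$. By (C1) and (C2), $\|Y-Y^\circ\|_q\le K_qh$. The pair $(X,Y^\circ)$ follows a model without index, whose proportions are averages of the $\pi_j(\cdot,u)$. It satisfies the assumptions of Lemma 1, with the overlap bound preserved by Jensen's inequality.

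## Appendix B. Proofs

### Proof of Lemma 1

*Step 1: A limiting model.* The Gaussian vectors $A=(A_j)$ and $W=(W_j)$ are independent. Adding independent randomness if necessary, write $A=F\xi$ and $W=G\zeta$, where $\xi,\zeta$ are independent $N(0,I_C)$ vectors. The rows of $F$ and $G$ have norm at most $L$. Let $p_j=\Pr(Z=j\mid\xi,\zeta)$.

Suppose the lemma fails, and take counterexamples with $D=1/\eta\to\infty$. Along a subsequence, $F$, $G$, the intercepts and $\phi$ converge, and each $p_j$ converges weak-$*$ in $L^\infty$ of the Gaussian measure on $\mathbb R^{2C}$. Every moment in the lemma is a sum of integrals of the $p_j$ against polynomials with convergent coefficients, so it converges.

The limits define a model in which $\Pr(Z=j)\ge1/L$, the set $\mathcal K=\{j:W_j\not\equiv0\}$ is nonempty, and

$$E\{g(A,Y)\,{:}W_{j_1}\cdots W_{j_r}{:}\}=0\quad\text{for all polynomials }g\text{ and }1\le r\le k. \tag{A.1}$$

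Overlap also passes to the limit, in the following form. If an event determined by $(\xi,\zeta)$ has probability $t>0$, Markov's inequality shows that its intersection with $\{Z=j\}$ has probability at least $(t/2)e^{-2L/t}$. Weak-$*$ limits preserve this bound.

Put $a_j=\beta_{j0}+A_j$ and $\theta=a_Z+W_Z$. Gaussian convolution is a bijection on polynomials, so (A.1) holds with $\theta$ in place of $Y$. Since $(A,\theta)$ has Gaussian tails, polynomials are dense in $L^2$ of its law. Hence

$$E\{Q(W)\mid A,\theta\}=EQ(W)\quad\text{for every polynomial }Q\text{ of degree at most }k. \tag{A.2}$$

*Step 2: The case in which $|\mathcal K|=C$ or overlap holds.* The variable $V=\min_j|\theta-a_j|$ is a function of $(A,\theta)$, and $V\le|W_Z|\le\|W\|$. By (A.2), almost surely

$$V^2\le E(\|W\|^2\mid A,\theta)\le CL^2 .$$

For any $t$, the event

$$\max_j|a_j|\le L+1,\qquad\min_{j\in\mathcal K}|W_j|>t$$

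has positive probability. So does its intersection with $\{Z\in\mathcal K\}$, either because $|\mathcal K|=C$ or by overlap. On that intersection $V\ge t-2(L+1)$. Taking $t$ large gives a contradiction.

*Step 3: The remaining case.* Now $1\le|\mathcal K|\le C-1\le k$. The event

$$\mathcal E=\{\theta\ne a_i\text{ for all }i\notin\mathcal K\}$$

is determined by $(A,\theta)$. It equals $\{Z\in\mathcal K\}$ almost surely, because each $W_j$ with $j\in\mathcal K$ has a density and is independent of $A$.

On $\mathcal E$ we have $\prod_{j\in\mathcal K}(\theta-a_j-W_j)=0$. Take the conditional expectation given $(A,\theta)$ and apply (A.2). This gives $Q_A(\theta)=0$ on $\mathcal E$, where

$$Q_A(t)=E\Big\{\prod_{j\in\mathcal K}(t-a_j-W_j)\ \Big|\ A\Big\}.$$

The polynomial $Q_A$ is monic, so it has finitely many roots. Therefore

$$1/L\le\Pr(Z\in\mathcal K)\le\sum_{j\in\mathcal K}\Pr\{Q_A(a_j+W_j)=0\}=0,$$

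a contradiction. ∎

### Proof of Lemma 2

We condition on $U\in I_*$ and on earlier rounds, and write $b_j=b_j(u_*)$. When screening is used, we maintain $|N_0|\le ms$. The bound $m$ will depend only on the round number and on $\rho,C,L$.

Let $g$ be any product of at most $D$ factors, each equal to $Y$ or to a linear form in $X$ of norm at most $L$. Since $\|Y\|_q\le K\sqrt q$, Hölder's inequality and (F3) give

$$\|g\langle H_r,\mathbf a\rangle\|_q\le Kq^{(D+k)/2}\|\mathbf a\|_F,\qquad\|E(gH_r)\|_F\le K_1. \tag{A.3}$$

These constants do not depend on $m$.

*Step 1: Screening.* By (F2), $Ks^k\log(ed)$ observations estimate all entries to within $\Lambda$, with any fixed confidence. Then, entrywise,

$$|\hat T_{g,r}|\le2|T_{g,r}|,\qquad|\hat T_{g,r}-T_{g,r}|\le3\Lambda .$$

The first bound gives $|N|\le ms+4k|\mathcal G|K_1^2s'/\kappa^2$, a constant multiple of $s$.

The vectors $z_j=Pb_j$ have norm at most $L$ and at most $s'$ nonzero coordinates. Their $\ell_1$ norms are therefore at most $L\sqrt{s'}$. Let $z_j^N$ be the restriction of $z_j$ to $N$. In the symmetric form $T_{g,r}(z_{j_1},\dots,z_{j_r})$, replace the arguments by their restrictions one at a time. Each replacement changes the value by at most

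$$3\Lambda(L\sqrt{s'})^r+L\sqrt{s'}\,\frac{\kappa}{\sqrt{s'}}\,L^{r-1}\le4L^k\kappa .$$

Thus

$$|T_{g,r}(z_{j_1},\dots,z_{j_r})-T_{g,r}(z_{j_1}^N,\dots,z_{j_r}^N)|\le4kL^k\kappa. \tag{A.4}$$

If screening is skipped, (A.4) is trivial.

*Step 2: Spectral estimation.* Fix $g$ and $r$, and put $\nu=|N|$ and $\ell=\log(e\nu)$. Let $\Xi$ be the flattening of $gH_r$ restricted to $N^r$, so that $\mathbf T=E\Xi$. Let $\Delta$ be the error of an average of $n'$ copies of $\Xi$.

For a fixed matrix $B$ with $\nu^{r-1}$ rows and at most $\nu^k$ columns, (A.3) implies

$$\|E\,\Xi BB^\top\Xi^\top\|\le K\|B\|_F^2,\qquad\|E\,B^\top\Xi^\top\Xi B\|\le K\nu\|B\|^2 .$$

Taking $q$ of order $\log n'$ in (A.3) also gives

$$E\max_{i\le n'}\|\Xi_iB\|_F^2\le K(\log n')^{D+k}\nu\|B\|_F^2 .$$

If $n'\ge\nu\ell(\log n')^{D+k}$, then (F4) yields

$$E\|\Delta B\|^2\le K\ell\,(\|B\|_F^2+\nu\|B\|^2)/n'. \tag{A.5}$$

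With $B$ the identity, $E\|\Delta\|^2\le K\ell\nu^{k-1}/n'$. Also $E\|\Delta\|_F^2\le K\nu^k/n'$. Now expand

$$(\mathbf T+\Delta')(\mathbf T+\Delta'')^\top-\mathbf T\mathbf T^\top=\Delta'\mathbf T^\top+\mathbf T\Delta''^\top+\Delta'\Delta''^\top .$$

Apply (A.5) with $B=\mathbf T^\top$, and conditionally with $B=\Delta''^\top$, to get

$$E\|\hat{\mathbf M}-\mathbf T\mathbf T^\top\|^2\le K(\ell\nu/n'+\ell^2\nu^k/n'^2).$$

Hence $K\nu^{k/2}\ell^K$ observations make all these errors at most $\kappa^2$, with any fixed confidence. This number is $O(s^k)$ after screening, and it is covered by the second term of (5) otherwise.

By Weyl's inequality, each pair $(g,r)$ then contributes at most $K_1^2/\kappa^2$ eigenvectors. The enlarged space $S'\subset\mathbb R^N$ has bounded dimension, and

$$\|\mathbf T_{g,r}^\top y\|\le2\kappa\|y\|\quad\text{for all }y\in\mathbb R^N\text{ with }y\perp S'. \tag{A.6}$$

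*Step 3: Progress.* Suppose $\max_j\|z_j\|\ge\rho$. Apply Lemma 1 to $(X,Y^\circ)$ and use (F5). For $h\le h_0$, with $h_0$ independent of $m$, we obtain a monomial $g_*$ in $Y,A_1,\dots,A_C$ such that $T_*=E(g_*H_r)$ satisfies

$$|T_*(z_{j_1},\dots,z_{j_r})|\ge\eta/2 .$$

Expand $g_*=\sum_{g\in\mathcal G}c_gg$, where $\sum|c_g|\le K_m$ for a constant depending on $m$. Write $z_{j_1}^N=w+y$ with $w\in S'$ and $y\perp S'$. Use (A.4) and (A.6) for each $g$, and (A.3) for $g_*$ itself. This gives

$$\eta/2\le K_m(4k+2)L^k\kappa+K_1L^{k-1}\|w\| .$$

Choose $\kappa$ so that the first term is at most $\eta/4$. Then

$$\|w\|\ge\eta':=\eta/(4K_1L^{k-1}),$$

and $\eta'$ does not depend on $m$.

Since $S\subset S'\subset\mathbb R^N$, the vector $w$ is also the projection of $z_{j_1}$ onto $S'$. Hence

$$\operatorname{dist}(b_{j_1},S')^2=\operatorname{dist}(b_{j_1},S)^2-\|w\|^2 .$$

The sum $\sum_j\operatorname{dist}(b_j,S)^2$ starts at no more than $L^2$, and no term ever increases. After $\lceil L^2/\eta'^2\rceil$ rounds, all the distances are therefore at most $\rho$. Dividing the sample and the failure probability among these rounds completes the proof. ∎

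### Two further lemmas

LEMMA 3: *For every $r>0$ there are $\tau,\rho,h_0,K$, depending only on $r,C,L$, with the following property. Suppose that $h\le h_0$ and that each $\beta_j(u_*)$ is within $2\rho$ of $\mathcal F$. From $K\log(e|\mathcal F|)$ observations in $I_*$, Step 2 of the estimator returns a value within $r$ of $\psi(u_*)$, up to relabeling, with probability at least $0.99$.*

*Proof.* Evaluate all parameters at $u_*$. Let $Q(v,\gamma)$ be the mean of $R(v,\gamma)$ with $Y^\circ$ in place of $Y$. By (F2) and (F5), all estimates are within $\tau$ of $Q$ with probability at least $0.99$, provided $h$ is small and $K$ is large. For $v\le\phi$,

$$Q(v,\gamma)=E\prod_{i=1}^C\big\{\tilde X^\top(\beta_Z-\gamma_i)+(\phi-v)^{1/2}\varepsilon\big\}^2. \tag{A.7}$$

Some candidate has $0\le\phi-v\le\rho^2$ and $\|\gamma_j-\beta_j\|\le2\rho$ for all $j$. On $\{Z=j\}$ the $j$th factor is then small, and Hölder's inequality gives $Q\le K\rho^2\le\tau$ for small $\rho$. This candidate passes the test. So the selected pair has $v\le\phi$ and $Q\le3\tau$.

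For the selected pair, fix $j$. On $\{Z=j\}$, the $i$th expression in braces in (A.7) equals an affine Gaussian variable with squared $L^2$ norm

$$t_i^2=\|\beta_j-\gamma_i\|^2+\phi-v .$$

By (F1), with probability at least $1-1/(2L)$, each of these $C$ variables has absolute value at least $ct_i$. Since $\Pr(Z=j)\ge1/L$, we obtain $3\tau\ge c\min_it_i^{2C}$.

Thus $\phi-v\le K\tau^{1/C}$, and each $\beta_j$ is within $K\tau^{1/(2C)}$ of some $\gamma_i$. For small $\tau$, (C3) makes this matching one-to-one, and the total error is at most $r$. ∎

LEMMA 4: *There are $a,r_0,c_0>0$, depending only on $C,L$, with the following property. Put $t=M+\log(ed/s)$, and suppose that $n'\ge Mt$ and $\lambda=K(t/n')^{1/2}$. If $\bar\psi$ is fixed and $\sup_I\|\bar\psi-\psi\|\le2r_0$, then the update (4) satisfies*

$$\big(E\|\psi^+-\psi\|_I^2\big)^{1/2}\le(1-c_0)\|\bar\psi-\psi\|_I+\|\Pi\psi-\psi\|_I+K'(st/n')^{1/2}.$$

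*The constants $K$ and $K'$ depend only on $C,\alpha,L$ and $|I|$.*

*Proof.* *Step 1: The mean of the update.* Let $\chi$ indicate that $(\bar\theta_1,\dots,\bar\theta_C,\bar\phi)\in\Theta_a$. It is a function of $(X,U)$. Since the $\omega_j$ are bounded, the second derivatives of $G_j$ are uniformly bounded on $\mathbb R\times[1/(2L),2L]$. With $\theta_i=\tilde X^\top\beta_i(U)$, (3) and Taylor's theorem give

$$E\{\omega_j(Y)\mid X,U,Z=i\}=\chi\big[1\{j=i\}(\theta_i-\bar\theta_i)+1\{j=0\}(\phi-\bar\phi)\big]+O\big\{(\theta_i-\bar\theta_i)^2+(\phi-\bar\phi)^2\big\}.$$

Multiply by $\tilde X$ when $j\ge1$, and average over $(X,Z)$. Testing the remainder against unit vectors and using Gaussian fourth moments, we get

$$E(\Gamma\mid U=u)=\mathbf A(u)\{\psi(u)-\bar\psi(u)\}+\mathbf r(u),\qquad\|\mathbf r(u)\|\le K\|\psi(u)-\bar\psi(u)\|^2 .$$

Here $\mathbf A(u)$ is block diagonal, with blocks $E(\chi\mid u)$ and $E(\chi\pi_j\tilde X\tilde X^\top\mid u)$. Its eigenvalues are at most 1.

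Take $r_0\le1/(8L)$. The $\bar\beta_j$ then have norm at most $2L$ and are $1/(2L)$ apart, and $\bar\phi\in[1/(2L),2L]$. By (F1) and Chebyshev's inequality, a small $a$ gives $\Pr(\chi=0\mid u)\le1/(4L)$. For a unit vector $z$, (F1) also gives $\Pr(|z^\top\tilde X|\le c)\le1/(4L)$. By (C3),

$$E\{\chi\pi_j(z^\top\tilde X)^2\mid u\}\ge c^2/(2L).$$

So the eigenvalues of $p_U\mathbf A/L$ lie in $[2c_0,1]$ for some $c_0>0$.

The argument of $\mathcal S_\lambda$ in (4) has mean $\Pi(\psi+\mathbf e)$, where

$$\mathbf e=(\mathrm{Id}-p_U\mathbf A/L)(\bar\psi-\psi)+p_U\mathbf r/L .$$

After decreasing $r_0$, we have $\|\mathbf e(u)\|\le(1-c_0)\|\bar\psi(u)-\psi(u)\|$.

*Step 2: The noise.* Let $\xi$ be the centered argument of $\mathcal S_\lambda$, with coordinate functions $\xi_l$. A function $b$ of unit norm in the range of $\Pi$ satisfies $|b|\le K\sqrt M$. Since the $\omega_j$ are bounded and $X$ is independent of $U$, every coordinate of $\Gamma$ satisfies

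$$E|\Gamma_l\,b(U)|^q\le q!\,K^qM^{(q-2)/2},\qquad q\ge2 .$$

Bernstein's inequality and a $1/2$-net of the unit sphere give

$$\Pr\big[\|\xi_l\|_I>K\{(x/n')^{1/2}+\sqrt M\,x/n'\}\big]\le2\cdot5^{\lceil\alpha\rceil M}e^{-x}.$$

Since $Mt\le n'$, a large constant in $\lambda$ ensures that $\Pr(\|\xi_l\|_I>y\lambda)\le e^{-yt}$ for all $y\ge1$. Consequently,

$$E\|\xi_l\|_I^2\le K\lambda^2,\qquad E(\|\xi_l\|_I-\lambda)_+^2\le K\lambda^2s/d .$$

Soft thresholding is nonexpansive, so

$$\|\psi^+-\Pi\psi\|_I\le\|\mathbf e\|_I+\|\mathcal S_\lambda(\Pi\psi+\xi)-\Pi\psi\|_I .$$

Consider the square of the last term. Each of the at most $Ks$ nonzero coordinates of $\Pi\psi$ contributes at most $(\lambda+\|\xi_l\|_I)^2$. Each of the at most $Kd$ others contributes $(\|\xi_l\|_I-\lambda)_+^2$. The expected total is at most $Ks\lambda^2$, which proves the lemma. ∎

### Proof of Theorem 1(i) and Theorem 2

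Take $a,r_0,c_0$ from Lemma 4. Then take $\tau$ and $\rho$ from Lemma 3 with $r=r_0/2$. Next choose $h$ small, with $1/h$ an integer and $4Lh\le r_0$. The constant in the sample size is chosen last. Note that (5) implies $n\ge Ks\log(ed/s)$. With probability at least $0.99$, Steps 1 and 2 each receive at least $nh/(8L)$ observations in $I_*$.

*Steps 1 and 2.* The exhaustive list can be chosen with $\log|\mathcal F|\le Ks\log(ed/s)$. By Lemma 2, the efficient list has bounded size and approximates each $\beta_j(u_*)$ to within $2\rho$, with probability at least $0.99$. In both cases Lemma 3 gives, with probability at least $0.99$, a starting value within $r_0$ of $\psi$ throughout $I_*$. We fix its labeling from now on.

*Iterating Lemma 4.* Suppose a run starts within $r_0$ of $\psi$ at every point of $I$. Clipping then keeps all iterates within $2r_0$ of $\psi$ and never increases the error. By Minkowski's inequality, the root mean square errors $e_i$ in the norm $\|\cdot\|_I$ satisfy

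$$e_i\le(1-c_0)e_{i-1}+\|\Pi\psi-\psi\|_I+K'(st/n_i)^{1/2}, \tag{A.8}$$

where $n_i$ is the size of batch $i$.

*Step 3.* On a window, $M=1$ and $\|\Pi\psi-\psi\|_I\le Lh$. With a sufficiently large constant number of updates, and batches of size $Ks\log(ed/s)$, (A.8) brings the root mean square error below $3Lh/c_0$. The realized error then exceeds $r_0/2$ with probability at most $36L^2h^2/(c_0r_0)^2$.

Otherwise the output is within $r_0/2+2Lh\le r_0$ of $\psi$ on this window and its neighbors, so the next run can start. Over all $1/h$ windows, the failure probability is at most $36L^2h/(c_0r_0)^2$, which is below $0.01$ for small $h$. Off this event, $\sup_u\|\tilde\psi(u)-\psi(u)\|\le r_0$.

*Step 4.* Because $\alpha\ge1$ and $\log d\le\sqrt n$, we have $Mt\le Kn^{5/6}$. Every batch has at least $cn/\log^2n$ observations, so Lemma 4 applies. Taylor's theorem gives $\|\Pi\psi-\psi\|_{[0,1]}\le KM^{-\alpha}$. By (A.8),

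$$e_T\le(1-c_0)^Tr_0+K\sum_{i\ge0}(1-c_0)^i\big\{M^{-\alpha}+(i+1)(st/n)^{1/2}\big\}\le K\epsilon_n .$$

By Markov's inequality, the loss is at most $K\epsilon_n^2$ with conditional probability at least $0.95$. The failure probabilities sum to less than $0.1$.

*Running time.* Stop the search if a round exceeds its bounds on $|N|$ or $\dim S$, which happens only on a failure event already counted. The search then handles a bounded number of tensors with at most $d^k$ entries. The list $\mathcal F$ has bounded size, and Steps 3 and 4 make $O(\log n)$ updates. The total time is polynomial in $n$ and $d^k$. ∎

### Proof of Theorem 1(ii)

This is a standard application of Fano's inequality. Take $U$ uniform, $\pi_j=1/C$, $\phi=1$, $\beta_{j0}=j$ and $b_2=\dots=b_C=0$, and reveal the labels. The Kullback–Leibler divergence between the samples from two such models is $(n/2C)\int\|b_1-b_1'\|^2$.

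Let $M$ be as in Step 4, and let $\delta$ be a small constant. If $\log(ed/s)\le M$, use

$$b_{1l}(u)=\delta s^{-1/2}M^{-\alpha}\sum_{i=1}^Me_{li}\,w(Mu-i+1),\qquad l\le s,\quad e_{li}\in\{0,1\},$$

where $w$ is a fixed smooth bump supported in $(0,1)$. Otherwise use constant vectors $b_1$ with $s$ nonzero entries, each equal to $\delta\{\log(ed/s)/n\}^{1/2}$. All these models lie in $\mathcal P_O$.

The Varshamov–Gilbert lemma and its sparse version (Massart, 2007, Lemmas 4.7 and 4.10) give at least $\exp(cn\epsilon_n^2)$ such models with pairwise squared distances between $c\delta^2\epsilon_n^2$ and $K\delta^2\epsilon_n^2$. Relabeling cannot reduce these distances, because the intercepts are at least 1 apart. Since $n\ge Ks$, the quantity $n\epsilon_n^2$ is large. Fano's inequality gives the claim for small $\delta$. ∎

### Proof of Theorem 3

*Step 1: Models with one covariate.* Let $W\sim N(0,1)$, with density $\varphi$ and orthonormal Hermite polynomials $h_r$. We construct models $Y=\theta+\varepsilon$ with $C$ components such that

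$$E\{h_r(W)\mid Y\}=0,\qquad1\le r<k. \tag{A.9}$$

For $k=2$, take $\pi_j=1/C$ and $\theta=a_ZW$, where $a_j=(2j-C-1)/(C-1)$. Then $(W,Y)$ and $(-W,Y)$ have the same law, which gives (A.9). Condition (O) holds.

For $k=C-1\ge3$, let $z_1,\dots,z_k$ be the Gauss–Hermite nodes for $N(0,1)$. Let $\lambda_j(t)$ be the weights of the interpolatory rule with nodes $z_j+t$, so that

$$\sum_{j=1}^k\lambda_j(t)Q(z_j+t)=EQ(W)\quad\text{whenever }\deg Q<k .$$

These weights are polynomials in $t$ and are positive at $t=0$. They are therefore positive on some interval $[-t_0,t_0]$ with $t_0\le1$. Choose a smooth function $w\ge0$, not identically zero and supported on that interval. Set

$$\pi_j(x)=\frac{w(x-z_j)\lambda_j(x-z_j)}{\varphi(x)}\quad(j\le k),\qquad\pi_C=1-\sum_{j\le k}\pi_j,$$

with $w$ scaled so that $\pi_C\ge1/2$. Let $\theta=W-z_j$ in component $j\le k$, and $\theta=0$ in component $C$. For bounded $g$ and $1\le r<k$,

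$$E\{g(\theta)h_r(W);\,Z\le k\}=\int g(t)w(t)\sum_j\lambda_j(t)h_r(z_j+t)\,dt=0 .$$

Taking $g=1$ and using $Eh_r(W)=0$ gives $E\{h_r(W);Z=C\}=0$. Since $\theta$ is constant on $\{Z=C\}$, it follows that $E\{h_r(W)\mid\theta\}=0$. This implies (A.9).

In both constructions, the law of $(W,Y)$ has finite $\chi^2$ divergence from the product of its marginals. In the first, joint convexity bounds it by $\max_ja_j^2$. In the second, $|\theta|\le1$, so the likelihood ratio is at most $e^{2|y|+1/2}$. Let $K_2\ge1$ bound this divergence.

*Step 2: Hiding the direction.* For an $s$-sparse unit vector $v$, let $P_v$ be the model with $W=v^\top X$ and an independent uniform index. It belongs to the required class when $L\ge L_0(C)$, and one of its slope vectors equals $v$. Let $P_0$ make $U$, $X$ and $Y$ independent with the same marginals. This law does not depend on $v$.

The likelihood ratio is

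$$\ell_v=\frac{dP_v}{dP_0}=\sum_{r\ge0}E\{h_r(W)\mid Y=y\}\,h_r(v^\top x).$$

Since $E\,h_r(v^\top X)h_{r'}(v'^\top X)=1\{r=r'\}\langle v,v'\rangle^r$, (A.9) gives

$$|E_0(\ell_v-1)(\ell_{v'}-1)|\le K_2|\langle v,v'\rangle|^k. \tag{A.10}$$

Take $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Draw $v$ by placing $\pm s^{-1/2}$, with a random sign, at one random position in each block. For independent draws, $s\langle v,v'\rangle$ is a sum of independent centered variables bounded by 1, with total variance at most $2s^2/d$. Bernstein's inequality and a union bound give a set $\mathcal V$ of $\lfloor d^{\log d}\rfloor$ vectors with

$$|\langle v,v'\rangle|\le\gamma:=\frac{K\log^2d}{\min(s,\sqrt d)},\qquad v\ne v'.$$

If the constant in the theorem is large enough, then $\gamma\le1/2$ and $K_2\gamma^k\le1/(4n)$.

*Step 3: Counting queries.* Under $P_v$, answer a query $q$ by $\mu_0=E_0q$ whenever that answer is permitted, and by $\mu_v=E_vq$ otherwise. Let $\mathcal A\subset\mathcal V$ be the set of $v$ for which $\mu_0$ is not permitted. For $v\in\mathcal A$, the definition of the tolerance gives

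$$\operatorname{Var}_0q\le\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+|\mu_v-\mu_0|\le2n(\mu_v-\mu_0)^2 .$$

Also $\mu_v-\mu_0=E_0(q-\mu_0)(\ell_v-1)$. In particular, $\mathcal A$ is empty if $\operatorname{Var}_0q=0$. Otherwise, sum over $\mathcal A$ with the appropriate signs, and apply the Cauchy–Schwarz inequality and (A.10):

$$\frac{|\mathcal A|^2}{2n}\le K_2|\mathcal A|+K_2\gamma^k|\mathcal A|^2 .$$

Hence $|\mathcal A|\le4K_2n$.

Fix the random bits of an algorithm that makes at most $J$ queries. It receives the same answers, and so returns the same estimate, for all but $4K_2nJ$ elements of $\mathcal V$. Distinct elements of $\mathcal V$ are at distance at least 1. Each of the $C$ estimated slope curves is therefore at $L^2$ distance less than $1/2$ from at most one of them. So a single estimate has loss below $1/4$ for at most $C$ values of $v$.

Averaging over the random bits and over $v\in\mathcal V$, success with probability $1/2$ requires

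$$4K_2nJ+C\ge|\mathcal V|/2 .$$

Since $n\le d^{k/2}$, this forces $J\ge d^{(\log d)/2}$ when $d\ge K$. ∎
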